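# The Cost of Precision for Equilibria in Stopping Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate constrained existence problem asks whether a stochastic game has a Nash equilibrium with payoffs in a given box, under the promise that otherwise no $\varepsilon$-Nash equilibrium has payoffs $\varepsilon$-close to that box. For stopping games, Brice, Henzinger and Thejaswini placed it between PSPACE and EXPTIME. They also stated a running time exponential in the game and polynomial in the bit-size of $\varepsilon$.

We show that precision alone makes the problem hard. There is *one* two-player concurrent stopping game for which the problem, with only the box and $\varepsilon$ as input, is PSPACE-complete. The stated running time is achievable if and only if P = PSPACE. If one probability of that game becomes part of the input, the problem is EXPTIME-complete, which closes the gap. Setting that probability to 1 gives a fixed non-stopping game for which the problem is EXPTIME-hard.

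For the subgame-perfect version of the problem, we determine the cost unconditionally, up to a constant factor in the exponent. For every $n\ge6$, some fixed $n$-player turn-based stopping game requires time $(1/\varepsilon)^{\Omega(n)}$. Time $(1/\varepsilon)^{O(n)}$, times a polynomial in the input length, suffices for every such game.

## 1 Introduction

Programs that share an environment while pursuing their own goals form a *multi-agent system*. A common model for such systems is the concurrent stochastic game. In each round, all players choose an action at the same time, and these choices determine the distribution of the next vertex. Here, the players are paid when a terminal vertex is reached. The game is *stopping* if that happens almost surely however they play.

The stable behaviours of the system are its *Nash equilibria* (NEs). Some are much better than others, so one asks whether there is an NE with payoffs in a given box. Ummels and Wojtczak [14] proved this *constrained existence problem* undecidable. Two ways of weakening it are relevant here.

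One is to allow only memoryless strategies. The problem is then complete for the existential theory of the reals in turn-based games [9], and its approximate version is studied in [2, 3].

The other, taken by Brice, Henzinger and Thejaswini [4], keeps all strategies and tolerates an error $\varepsilon$. For stopping games they give an exponential-time algorithm, based on a discretisation of the payoff space. They prove PSPACE-hardness, with a game and a set of players that grow with the instance, and leave the exact complexity open.

Their work raises a further question: once the game is fixed, what does precision cost? For the value of a zero-sum stopping game, value iteration gives $b$ bits in time polynomial in $b$ [13]. For memoryless NEs, the payoffs form a fixed semialgebraic set, so queries again take polynomial time. A polynomial dependence on the bit-size of $\varepsilon$ is stated in [4] for unrestricted NEs as well. However, the number of cubes in that discretisation is a power of $1/\varepsilon$, so the analysis does not give this dependence. We show that it cannot be obtained unless P = PSPACE.

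**Contributions.** We first construct a two-player concurrent game $\mathcal U_\beta$. Its graph and rewards are fixed, and $\beta$ is a probability of continuing. The approximate problem for NEs is (Theorem 11):

- PSPACE-complete in the single stopping game $\mathcal U_\beta$, for each rational $\beta\in(0,1)$;
- EXPTIME-complete when $\beta\in(0,1)$ is given in binary, and hence for stopping games in general;
- EXPTIME-hard in the single non-stopping game $\mathcal U_1$.

In this game, the digits of the first player's payoff hold the memory of an interactive proof system. The second player's payoff records a loss that can be imposed on him only if the proof is accepted.

We then turn to turn-based stopping games. In one fixed game with six players, the approximate problem is PSPACE-complete for NEs and EXPTIME-complete for subgame-perfect equilibria (Theorem 16). For the latter, the hardest fixed games with $n\ge6$ players take time $(1/\varepsilon)^{\Theta(n)}$, with no complexity assumption (Theorems 5 and 17). Discretising the payoff space is thus optimal there, up to a constant factor in the exponent. The turn-based results also hold for pure strategies.

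Several ingredients come from earlier work. The upper bounds recast the characteristic vectors and the grid of [4], in the spirit of self-generation [1]. The interactive proofs are those of Shamir [12] and of Fortnow and Lund [8]. Policing supports with extra actions, and computing with mixed strategies, are familiar from one-shot games [6, 7]. Pairs of opposed players who may quit at alternate stages come from [14]. Kawamura's PSPACE-complete differential equation [11] is a comparable hardness result for a single continuous object.

**Structure of the paper.** Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 treats the two-player game and Section 5 the turn-based games. Section 6 lists what remains open. The more technical proofs are in the appendices.

## 2 Preliminaries

**Games.** We use the model of [4]. A game has players $1,\dots,n$ and finitely many vertices, all reachable from an initial vertex $v_0$. A terminal vertex carries a reward for each player. At any other vertex $v$, each player picks one of finitely many actions, and the profile $\bar a$ determines a distribution $\Delta(v,\bar a)$ on the next vertex. Infinite plays pay 0. All numbers are rational and written in binary, and $\Delta$ is an explicit table. A game is *turn-based* if at most one player has a choice at each vertex.

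**Strategies.** Histories record vertices and action profiles. A strategy maps histories to distributions over available actions, and is *pure* if it never randomises. The *residual* of a profile $\sigma$ after a history is the profile that it prescribes from then on.

**Stopping games.** A game is *stopping* if every profile reaches a terminal almost surely. Its *horizon* is the supremum, over starting vertices and profiles, of the expected number of moves. With $N$ non-terminal vertices and least positive transition probability $p_{\min}$, a stopping game ends within $N$ moves with probability at least $p_{\min}^N$ [4, Section 3.2]. Its horizon is therefore at most $Np_{\min}^{-N}$.

**Characteristic vectors.** Let $\mathrm{reg}_i(\sigma)$ be player $i$'s expected payoff, and let $\mathrm{dev}_i(\sigma)$ be the supremum of what she can obtain against $\sigma_{-i}$. These $2n$ numbers form the *characteristic vector* of $\sigma$ [4]. Her *regret* is $\rho_i=\mathrm{dev}_i-\mathrm{reg}_i\ge0$, and we write $\rho=\sum_i\rho_i$.

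Let $\sigma$ start at a non-terminal vertex $v$, with first-move distributions $\alpha_i$ and residuals $\sigma^{\bar av'}$. Put $P(\bar a,v')=\Delta(v,\bar a)(v')\prod_j\alpha_j(a_j)$ and

$$Q_i(a_i)=\sum_{\bar a_{-i},v'}\Delta(v,\bar a)(v')\Big(\prod_{j\ne i}\alpha_j(a_j)\Big)\mathrm{dev}_i(\sigma^{\bar av'}).$$

**Lemma 1.** *We have*

$$\mathrm{reg}_i(\sigma)=\sum_{\bar a,v'} P(\bar a,v')\,\mathrm{reg}_i(\sigma^{\bar av'}),\qquad \mathrm{dev}_i(\sigma)=\max_{a_i}Q_i(a_i),\tag{1}$$

$$\rho_i(\sigma)=\sum_{a_i}\alpha_i(a_i)\big(\mathrm{dev}_i(\sigma)-Q_i(a_i)\big)+\sum_{\bar a,v'}P(\bar a,v')\,\rho_i(\sigma^{\bar av'}).\tag{2}$$

*After a history of probability $\pi>0$, player $i$'s regret in the residual is at most $\rho_i(\sigma)/\pi$.*

*Proof.* The first move is observed, so a deviator can choose her continuation separately after each pair $(\bar a,v')$. This gives (1), and subtraction gives (2). All terms of (2) are nonnegative, so iterating it gives the last claim. ∎

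**Equilibria.** A profile is an $\varepsilon$-NE if $\rho_i\le\varepsilon$ for all $i$. It is an $\varepsilon$-*subgame-perfect equilibrium* ($\varepsilon$-SPE) if its residual after every history is an $\varepsilon$-NE. NEs and SPEs are the case $\varepsilon=0$.

**Problem 2** (Approximate constrained existence [4]). Given a game, a rational box $J\subseteq\mathbb R^n$ and a rational $\varepsilon\in(0,1]$, distinguish between two cases:

- *positive:* some NE has its payoff vector in $J$;
- *negative:* no $\varepsilon$-NE has its payoff vector within $\varepsilon$ of $J$, in the maximum norm.

We call this the *NE problem*. The *SPE problem* is obtained by replacing NE with SPE in both cases. The *pure* variants consider pure profiles only. We write $b$ for the bit-size of $(J,\varepsilon)$. In all our hard instances $b$ is linear in the bit-size of $\varepsilon$, and the promise is satisfied.

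**Verifiers.** A *verifier* consists of a finite alphabet $\Sigma$ and a nonempty regular language $\mathsf{Step}$ over $\Sigma^3$. We read a word of $\mathsf{Step}$ as a triple $(w,w_0,w_1)$ of words of equal length, called a *step from* $w$. A *prover* repeatedly chooses a step from the current word $w$, after which a coin $c\in\{0,1\}$ replaces $w$ by $w_c$.

**Digits.** Given $k\ge2$, let $\Gamma=\{0,\dots,k-1\}$, $D=\{0,\dots,k^3-1\}$ and $B=2k^3$. We identify $(\gamma,\gamma_0,\gamma_1)\in\Gamma^3$ with the digit $\gamma+k\gamma_0+k^2\gamma_1\in D$. A finite or infinite word $u$ over $D$ has value $\langle u\rangle=\sum_{j\ge1}u_jB^{-j}$. For finite $u$, let $I(u)=[\langle u\rangle,\langle u\rangle+B^{-|u|}/2]$.

**Lemma 3.** *The interval $I(u)$ contains the values and the intervals of all extensions of $u$. If two finite words first differ at position $j$, their intervals are at distance at least $B^{-j}/2$.*

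*Proof.* The first claim holds because $(e+\frac12)/B\le\frac12$ for all $e\in D$. For the second, truncate both words at position $j$. The resulting intervals have length $B^{-j}/2$, and their left ends are at least $B^{-j}$ apart. ∎

## 3 An alternating algorithm

### 3.1 A game on a grid

Fix a stopping game. Let the integer $H\ge1$ bound its horizon, let $R\ge1$ bound its absolute rewards, and let $A$ be the total number of actions of all players. Set

$$h=2H\lceil\log_2(32R/\varepsilon)\rceil,\qquad\theta=\frac{\varepsilon}{16(h+1)},\qquad M=\lceil6RA/\theta\rceil.$$

By Markov's inequality, applied every $2H$ moves, a play lasts more than $h$ moves with probability at most $\varepsilon/(32R)$.

A *grid vector* has $2n$ entries, which are multiples of $\theta/3$ in $[-R,R]$. A *grid distribution* has entries that are multiples of $1/M$. Equations (1) express a characteristic vector as a function $\Phi_v$ of the first-move distributions and of the residuals' characteristic vectors.

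Two parties, Builder and Refuter, play on pairs $(v,\chi)$ of a vertex and a grid vector.

- If $v$ is terminal, Builder survives forever if $\chi$ is within $\theta$ of the characteristic vector of $v$, and loses otherwise.
- If not, she announces grid distributions $\alpha_i$ and a grid vector $\chi^{\bar av'}$ for every possible move. She loses unless $\chi$ is within $\theta$ of their image under $\Phi_v$. Refuter then picks a move, and play continues from $(v',\chi^{\bar av'})$.

**Lemma 4.** *(a) For any profile $\sigma$, Builder survives forever by announcing roundings of its distributions, and of its residuals' characteristic vectors to within $\theta/3$.*

*(b) If Builder survives $h$ moves of Refuter from $(v,\chi)$, any profile that follows her distributions for $h$ moves has its characteristic vector within $\varepsilon/8$ of $\chi$.*

*Proof.* (a) Rounding the distributions changes $\Phi_v$ by at most $2RA/M\le\theta/3$. Rounding the residuals' vectors and the current vector costs $\theta/3$ each.

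(b) Let $\pi_j(v)$ be the largest probability of lasting more than $j$ moves from $v$. For non-terminal $v$ and $j\ge1$, it equals $\max_{\bar a}\sum_{v'}\Delta(v,\bar a)(v')\pi_{j-1}(v')$. Each coordinate of $\Phi_v$ is an average, or a maximum of averages. By induction, the error with $j$ moves left is at most $(j+1)\theta+2R\pi_j(v)$. For $j=h$ this is at most $\varepsilon/8$. ∎

### 3.2 Algorithm

**Theorem 5.** *For stopping games, the following hold, and so do their pure variants.*

1. *The NE problem is in EXPTIME. It is in PSPACE if a bound on the horizon is supplied in unary, and in particular for each fixed game.*
2. *The SPE problem is in EXPTIME. There is an absolute constant $C$ such that, for each fixed $n$-player turn-based game, it is decidable in time $(1/\varepsilon)^{Cn}\mathrm{poly}(b)$.*

*Proof.* Call $\chi$ *stable* if each dev entry exceeds the corresponding reg entry by at most $\varepsilon/4$. Builder starts at $v_0$ with a stable vector of her choice, whose reg part must be within $\varepsilon/8$ of $J$.

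For NEs, accept if she can survive $h$ moves. For SPEs, accept if she can survive forever using only stable vectors. By Lemma 4(a), positive instances are accepted. By Lemma 4(b), applied at the root or after every history respectively, an accepted instance has an $\varepsilon/2$-equilibrium with payoffs within $\varepsilon/4$ of $J$. For the pure variants, restrict Builder to deterministic choices.

*Complexity.* The grid game has exponential size and is solved in time polynomial in that size. The $h$-move game is also an alternating computation of length polynomial in $H$ and the input size, so it can be evaluated in polynomial space when $H$ is unary [5].

In a fixed turn-based game, let Builder announce the probabilities and vectors one at a time. After each vector, Refuter either moves there or lets her continue. The test against $\Phi_v$ is made at the end. This does not change who wins the infinite game. A position now stores $O(n)$ numbers: the current vectors and probability, the partial sums, and one running maximum. Each takes $O(\varepsilon^{-3})$ values, where the hidden constant depends on the game. This gives the last bound. ∎

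## 4 A hard game with two players

### 4.1 Verifiers with a clock

A *clocked verifier* is a verifier together with a regular set $\mathsf{Acc}$ of accepting words and a number $t(w)\in\mathbb N$ for each nonempty word, such that:

- if $t(w)>0$, then $w\notin\mathsf{Acc}$, there is a step from $w$, and all steps from $w$ have $t(w_0)=t(w_1)=t(w)-1$;
- if $t(w)=0$, then either $w\in\mathsf{Acc}$ and $(w,w,w)$ is a step, or $w\notin\mathsf{Acc}$ and there is no step from $w$.

When $t(w)=0$, let $\mathrm{val}(w)$ be 1 on $\mathsf{Acc}$ and 0 elsewhere. Otherwise, let $\mathrm{val}(w)$ be the maximum of $(\mathrm{val}(w_0)+\mathrm{val}(w_1))/2$ over the steps from $w$. The next lemma restates theorems of [8, 12].

**Lemma 6** (App. A.1). *There is a clocked verifier with the following property. For each $L\in\mathrm{EXPTIME}$, an input can be mapped in polynomial time to a word $w$ and the number $T=t(w)\ge1$, so that $\mathrm{val}(w)\ge1/2$ for members of $L$ and $\mathrm{val}(w)\le1/(144T)$ for non-members. If $L\in\mathrm{PSPACE}$, then $T$ can be taken polynomial in the input length.*

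We fix this verifier, and identify $\{0\}\sqcup\Sigma\sqcup\{\#\}$ with $\Gamma$. Thus $k\ge3$.

### 4.2 Checkers

Let $\mathcal A$ be a deterministic finite automaton over $D$, with a partial transition function, in which each state is accepting or has an outgoing transition. Define

$$K(\mathcal A)=\{\langle u\rangle: u\in D^\omega\text{ has a run}\}\ \cup\bigcup_{u\text{ finite and accepted}}I(u).$$

By König's lemma, this is a compact subset of $[0,\frac12]$.

The *checker* of $\mathcal A$ with *toll* $\kappa\in\{0,1\}$ is the following subgame between player 1 (she) and player 2 (he). In a state $s$, she chooses a digit $e$ that has a transition from $s$. If $s$ is accepting, she may choose *end* instead.

- After *end*, he chooses between the rewards $(0,-\kappa)$ and $(\frac12,-\kappa)$.
- After a digit $e$, he may *veto*, which pays $(0,-\kappa-1)$. If he does not, play moves to the next state of $\mathcal A$ with probability $1/B$, and otherwise ends with rewards $(e/(B-1),-\kappa)$.

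**Lemma 7** (App. A.2). *Every profile in the checker satisfies*

$$\mathrm{dev}_2=-\kappa,\qquad 0\le\mathrm{dev}_1\le\tfrac12,\qquad\mathrm{dist}(\mathrm{dev}_1,K(\mathcal A))\le\rho.$$

*For each $z\in K(\mathcal A)$, some NE has payoffs $(z,-\kappa)$. Some profile has $\mathrm{dev}_1=0$.*

We use three automata. The automaton $\mathcal A_{\sf fmt}$ has a single, non-accepting state, with a loop for each digit in $\Gamma$. The automata $\mathcal A_{\sf step}$ and $\mathcal A_{\sf acc}$ accept $0^*\cdot\mathsf{Step}\cdot(\#,\#,\#)$ and $0^*\cdot\mathsf{Acc}\cdot\#$ respectively, and each of their states lies on an accepting run. The checker of $\mathcal A_{\sf acc}$ has toll 1, and the other two have toll 0.

### 4.3 The game

The game $\mathcal U_\beta$, for $\beta\in(0,1]$, consists of the three checkers and one concurrent vertex $v_0$. There, player 1 picks one of eight rows and player 2 one of nine columns. His columns are $\mathsf{go},\mathsf{cur},\mathsf{suc}_0,\mathsf{suc}_1$, and an *audit* $?r$ for each row $r\in\{\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step},\mathsf{next}_0,\mathsf{next}_1\}$.

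In the table, a number means that the game ends with that reward for player 1. A starred outcome occurs with probability $\beta$, and otherwise the game ends with rewards $(0,0)$.

| | $\mathsf{go}$ | $\mathsf{cur}$ | $\mathsf{suc}_0$ | $\mathsf{suc}_1$ | any audit |
|---|---|---|---|---|---|
| $\mathsf{stop}$ | 0 | 1 | 0 | 0 | 0 |
| $\mathsf{guard}$ | 0 | 1 | 0 | 0 | 1 |
| $\mathsf{fmt}_0$ | checker of $\mathcal A_{\sf fmt}$ | 1 | $-1$ | 0 | 0 |
| $\mathsf{fmt}_1$ | checker of $\mathcal A_{\sf fmt}$ | 1 | 0 | $-1$ | 0 |
| $\mathsf{step}$ | checker of $\mathcal A_{\sf step}$ | 0 | $-k$ | $-k^2$ | 0 |
| $\mathsf{acc}$ | checker of $\mathcal A_{\sf acc}$ | 0 | 0 | 0 | 0 |
| $\mathsf{next}_0$ | $v_0^{\,*}$ | 1 | $-1^*$ | 0 | 0 |
| $\mathsf{next}_1$ | $v_0^{\,*}$ | 1 | 0 | $-1^*$ | 0 |

When the game ends directly from $v_0$, player 2 receives:

- in column $\mathsf{go}$, the reward 0;
- in columns $\mathsf{cur},\mathsf{suc}_0,\mathsf{suc}_1$, the reward $-1$ in row $\mathsf{stop}$ and 0 elsewhere;
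- in column $?r$ with $r\in\{\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step}\}$, the reward $-1$ in row $r$ and 0 elsewhere;
- in column $?\mathsf{next}_c$, the reward $1$ in row $\mathsf{next}_c$ and $-1$ elsewhere.

For $\beta<1$ the game is stopping.

**Notation.** For a profile $\sigma$ from $v_0$, write $x=\mathrm{dev}_1(\sigma)$ and $\ell=-\mathrm{dev}_2(\sigma)$. Thus $\ell$ is the loss that player 2 cannot avoid. Let $p_r$ be the first-move probability of row $r$, and abbreviate $p_{\mathsf{next}_c}$ to $p_c$. Let $q,q_{\sf cur},q_0,q_1$ be the probabilities of $\mathsf{go},\mathsf{cur},\mathsf{suc}_0,\mathsf{suc}_1$.

Play continues only after $\mathsf{go}$. Let $f_c$, $z$ and $g$ be the values of $\mathrm{dev}_1$ for the residuals after the rows $\mathsf{fmt}_c$, $\mathsf{step}$ and $\mathsf{acc}$. Let $\sigma^c$ be the residual at $v_0$ after $\mathsf{next}_c$, with associated numbers $x_c$ and $\ell_c$. Then

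$$\begin{aligned}
Q_1(\mathsf{stop})&=q_{\sf cur}, & Q_1(\mathsf{guard})&=1-q-q_0-q_1,\\
Q_1(\mathsf{fmt}_c)&=q_{\sf cur}+qf_c-q_c, & Q_1(\mathsf{next}_c)&=q_{\sf cur}+\beta(qx_c-q_c),\\
Q_1(\mathsf{step})&=qz-kq_0-k^2q_1, & Q_1(\mathsf{acc})&=qg,
\end{aligned}\tag{3}$$

and, for $r\in\{\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step}\}$,

$$\begin{aligned}
Q_2(\mathsf{go})&=-p_{\sf acc}-\beta(p_0\ell_0+p_1\ell_1), & Q_2(?r)&=-p_r,\\
Q_2(\mathsf{cur})&=Q_2(\mathsf{suc}_c)=-p_{\sf stop}, & Q_2(?\mathsf{next}_c)&=2p_c-1.
\end{aligned}\tag{4}$$

The digits of $x$ are meant to hold a word, and $q_0/q$ and $q_1/q$ its two successors. To impose a loss $\ell>0$, player 1 must give probability at least $\ell$ to each of $\mathsf{stop},\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step}$. Her indifference between these rows forces a correct step. She must also keep $p_0,p_1\le\frac12$, so she cannot bias the coin. Under $\mathsf{go}$, the only source of loss is the row $\mathsf{acc}$.

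### 4.4 From provers to equilibria

Fix a word length $S$ and an integer $Z\ge S+1$. Put $\zeta=B^{-Z}$ and $\nu=B^{-(Z+S+1)}$, so that $\zeta^2\le\nu\le\zeta$. For $w\in\Sigma^S$, let $\hat w=0^Zw\#$. Any word over $\Gamma$ that starts with $0^Z$ has value at most $\zeta k/B\le\zeta/18$.

**Lemma 8.** *For $w\in\Sigma^S$ and $t=t(w)$, the game $\mathcal U_\beta$ has an NE with payoffs $(\langle\hat w\rangle,-\ell)$, where $\beta^t\,\mathrm{val}(w)/(4t+5)\le\ell\le1/4$.*

*Proof.* We use induction on $t$. Put $x=\langle\hat w\rangle$. Any residual not specified below is chosen to have $\mathrm{dev}_1=0$. This is possible in a checker by Lemma 7, and at $v_0$ by playing $\mathsf{suc}_0$.

If $t=0$ and $w\notin\mathsf{Acc}$, let player 1 play $\mathsf{guard}$, and take $q_{\sf cur}=x$ and $q=1-x$. By (3) and (4), this is an NE with payoffs $(x,0)$.

Otherwise, choose a step $(w,w_0,w_1)$, attaining $\mathrm{val}(w)$ if $t>0$.

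*Player 2's move.* With $y_c=\langle\hat w_c\rangle$, take

$$q_{\sf cur}=x,\qquad q=\frac{1-x}{1+y_0+y_1},\qquad q_c=qy_c.$$

Then $1/q-1=(x+y_0+y_1)/(1-x)\le\zeta$, so $0\le x/q-x\le\zeta^2/18\le\nu/2$. Hence $z=x/q+ky_0+k^2y_1$ lies in $I((\hat w,\hat w_0,\hat w_1))\subseteq K(\mathcal A_{\sf step})$. If $w\in\mathsf{Acc}$, then likewise $g=x/q\in K(\mathcal A_{\sf acc})$.

Use Lemma 7 to continue with NEs realising $z$ and $f_c=y_c$, and also $g$ if $w\in\mathsf{Acc}$. If $t>0$, continue after $\mathsf{next}_c$ with the NE for $w_c$. By (3), no row is worth more than $x$, and each row used below is worth exactly $x$.

*Player 1's move.* If $w\in\mathsf{Acc}$, let $\ell=1/5$, and give probability $1/5$ to each of $\mathsf{stop},\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step},\mathsf{acc}$. If $t>0$, let

$$s=\beta(\ell_0+\ell_1)/2,\qquad\ell=\frac{s}{1+4s}.$$

Give probability $\ell$ to each of $\mathsf{stop},\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step}$, and take $p_0=p_1=(1-4\ell)/2$. In both cases, (4) shows that player 2's first four columns are worth $-\ell$ and that no audit is worth more. By (2), the profile is an NE.

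Finally, for $t>0$, put $a=\beta^t\mathrm{val}(w)\le1$. Induction gives $s\ge a/(4t+1)$, so $\ell\ge a/(4t+1+4a)\ge a/(4t+5)$. ∎

### 4.5 From approximate equilibria to provers

Let $\tau\in(0,1)$ and $0<\lambda\le\beta$, and suppose that $\zeta\le\tau$. Define

$$\eta=\nu/24,\qquad\delta=\lambda\eta/(12k^2),\qquad\varepsilon_0=\tau\delta.$$

A profile *encodes* $w\in\Sigma^S$ if $|x-\langle\hat w\gamma\rangle|\le\eta$ for some $\gamma\in\Gamma^\omega$.

**Lemma 9** (App. A.3). *Suppose that $\sigma$ encodes $w$, that $\ell>\tau$, and that $\rho(\sigma)\le\varepsilon_0$. Then:*

1. *$p_0,p_1\le\frac12$ and $1/q\le1+\tau$;*
2. *there is a step $(w,w_0,w_1)$ such that $\sigma^c$ encodes $w_c$ whenever $p_c\ge\tau$;*
3. *if $p_{\sf acc}\ge\tau$, then $w\in\mathsf{Acc}$.*

The same tolerance $\eta$ appears in the hypothesis and in the conclusion. Numerical errors therefore do not accumulate, even over exponentially many rounds.

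**Lemma 10.** *If $\sigma$ encodes $w$ and $t=t(w)$, then*

$$\ell\le\beta^t\,\mathrm{val}(w)+4(t+1)\tau+\rho(\sigma)/\varepsilon_0.$$

*Proof.* By (4), every profile has $\ell\le p_{\sf stop}\le1$. We may therefore assume that $\ell>\tau$, that $\rho(\sigma)\le\varepsilon_0$, and that $w\notin\mathsf{Acc}$. Lemma 9 gives a step from $w$, so $t>0$, and we argue by induction on $t$.

Since $p_{\sf acc}<\tau$, the column $\mathsf{go}$ gives $\ell\le\tau+\beta(p_0\ell_0+p_1\ell_1)$. A term with $p_c<\tau$ contributes at most $\tau$. The induction hypothesis applies to the other terms. Using $p_c\le\frac12$, we obtain

$$\ell\le3\tau+\beta^t\,\mathrm{val}(w)+4t\tau+\frac1{\varepsilon_0}\sum_c\beta p_c\,\rho(\sigma^c).$$

By (2), the last sum is at most $\rho(\sigma)/q\le\rho(\sigma)+\tau\varepsilon_0$. ∎

### 4.6 Conclusion

**Theorem 11.** *The NE problem is:*

1. *PSPACE-complete for the fixed two-player stopping game $\mathcal U_\beta$, for each rational $\beta\in(0,1)$;*
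2. *EXPTIME-complete for stopping games, already for the games $\mathcal U_\beta$ with $\beta\in(0,1)$ given in binary;*
3. *EXPTIME-hard for the fixed non-stopping game $\mathcal U_1$.*

*Proof.* The upper bounds are in Theorem 5. For the lower bounds, take a language in the relevant class. Obtain $w$ and $T$ from an input by Lemma 6, and let $S=|w|$.

*The instance.* In case 1, let $\lambda=\beta^T$. In case 2, let $\beta=1-1/(2T)$ and $\lambda=1/2$. In case 3, let $\lambda=1$. In each case $\lambda\le\beta^T\le2\lambda$, and $\lambda$ has polynomially many bits. Put

$$\ell^*=\frac{\lambda}{18T},\qquad\tau=\frac{\ell^*}{32T}.$$

Let $Z$ be the least integer with $Z\ge S+1$ and $B^{-Z}\le\tau$. Output

$$J=\{\langle\hat w\rangle\}\times[-1,-\ell^*],\qquad\varepsilon=\varepsilon_0\ell^*/16.$$

This takes polynomial time.

*Members give positive instances.* Lemma 8 provides an NE with first payoff $\langle\hat w\rangle$ and loss $\ell\ge\beta^T/(2(4T+5))\ge\ell^*$.

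*Non-members give negative instances.* Suppose that an $\varepsilon$-NE has payoffs within $\varepsilon$ of $J$. Then $|x-\langle\hat w\rangle|\le2\varepsilon\le\eta$, so it encodes $w$. Moreover, $\rho\le2\varepsilon$ and $\ell\ge\ell^*-2\varepsilon\ge7\ell^*/8$. But Lemma 10 gives

$$\ell\le\frac{2\lambda}{144T}+8T\tau+\frac{2\varepsilon}{\varepsilon_0}=\frac{\ell^*}4+\frac{\ell^*}4+\frac{\ell^*}8,$$

a contradiction. ∎

Since P ≠ EXPTIME, no algorithm for $\mathcal U_1$ runs in time polynomial in $b$.

## 5 Hard turn-based games

### 5.1 The game

We now take any $k\ge2$ and $d\ge1$, and any verifier with $\Sigma\subseteq\Gamma^d\setminus\{0\}$. A word $u$ over $\Gamma^d$ has $d$ *tracks* $u^1,\dots,u^d$. A triple of letters is thus a $d$-tuple of digits in $D$. Let $\mathcal A$ be a deterministic automaton in which exactly the prefixes of words of $\mathsf{Step}\cdot0^\omega$ have runs. Call $w$ *safe* if the prover can go on making steps from $w$ forever, whatever the coins.

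The game has $5d+1$ players:

- a *chooser* for each track $j$;
- four *testers* $(j,i,\pm)$ for each track, where $i\in\{0,1\}$;
- a *referee*, whose reward is always 0.

Each terminal is *regular* or a *failure*. At a regular terminal, tester $(j,i,\pm)$ receives $\pm X_{j,i}$, as defined below. At failures we set $X_{j,i}=0$.

**Threads.** For $i,c\in\{0,1\}$, the *thread* $(i,c)$ proceeds in rounds, starting from the initial state of $\mathcal A$. The choosers pick digits in turn, subject to forming a transition of $\mathcal A$. The referee may then veto, a failure that pays $-1$ to everyone else. If he does not, the next round starts with probability $1/B$, and otherwise a regular terminal is reached. There, if chooser $j$ has just picked $e=(\gamma,\gamma_0,\gamma_1)$, she receives $e/(B-1)$, and

$$X_{j,i}=\frac{k^c\gamma}{B-1},\qquad X_{j,1-i}=-\frac{\gamma_0+k\gamma_1}{4(B-1)}.$$

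All regular rewards lie in $[-\frac12,\frac12]$. If the choosers spell the infinite word $(u,u_0,u_1)$ and there is no veto, then

$$\mathbb E X_{j,i}=k^c\langle u^j\rangle,\qquad\mathbb E X_{j,1-i}=-\tfrac14\big(\langle u_0^j\rangle+k\langle u_1^j\rangle\big).\tag{5}$$

**Stages.** In the *stage* $(i,c)$, the testers $(j,1-i,\pm)$ may quit one after another, the last two being $(d,1-i,+)$ and $(d,1-i,-)$. Quitting is a failure that pays 0 to the quitter and $-1$ to every other tester and chooser. If nobody quits, play moves to the thread $(i,c)$ with probability $\frac12$, and to each of the stages $(1-i,0)$ and $(1-i,1)$ with probability $\frac14$.

The game starts at stage $(0,0)$. It is turn-based and stopping. A history that ends at the start of a stage is determined by a word $h\in\{0,1\}^*$, which we call a *node*.

For $w\in\Sigma^S$, the box $J_w$ requires each tester $(j,0,\pm)$ to receive exactly $\pm\langle w^j\rangle/2$. It allows any payoff in $[-1,1]$ for the other players.

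### 5.2 Equilibria and provers

**Lemma 12.** *If $w$ is safe, some pure SPE has its payoffs in $J_w$.*

*Proof.* A successful prover assigns a step $(w(h),w(h0),w(h1))$ to every node $h$. In the thread of $h$, let the choosers spell this step followed by zeros. The referee vetoes exactly when they have departed from that word. Nobody quits.

At a node $h$ of type $(i,c)$, we have $\mathbb EX_{j,i}=k^c\langle w(h)^j\rangle/2$ and $\mathbb EX_{j,1-i}=0$. Indeed, by (5), these values satisfy the one-stage recursion, which is a contraction. So the payoffs lie in $J_w$, and a tester is indifferent whenever she may quit.

The referee is always indifferent. A chooser gets at least 0 by following the word. After any departure from it, she gets $-1$ whatever she does. ∎

For the converse, put $m=S+3$ and $\alpha=B^{-m}/(20B^2dm)$. A node is *good* for a profile if its residual is an $\alpha$-NE and fails with probability at most $\alpha$.

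**Lemma 13** (App. B.1). *Let $T\in\mathbb N\cup\{\infty\}$. Suppose that a profile has payoffs within $\alpha$ of $J_w$, and that all nodes of length at most $T+2$ are good. Then the prover can make $T$ steps from $w$, whatever the coins.*

**Lemma 14.** *Suppose that a profile has payoffs within $\varepsilon$ of $J_w$.*

1. *If it is an $\varepsilon$-NE with $\varepsilon=\alpha4^{-(T+3)}$, the prover can make $T$ steps from $w$, whatever the coins.*
2. *If it is an $\varepsilon$-SPE with $\varepsilon=\alpha/16$, then $w$ is safe.*

*Proof.* The rewards of two opposed testers sum to 0 at regular terminals, and to at most $-1$ at failures. Hence the profile fails with probability at most $2\varepsilon$. We check the hypothesis of Lemma 13.

*Nash equilibria.* A node of length $s\le T+2$ is reached with probability at least $4^{-s}-2\varepsilon\ge4^{-s}/2$. Its residual fails with probability at most $4^{s+1}\varepsilon\le\alpha$, and is an $\alpha$-NE by Lemma 1.

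*Subgame-perfect equilibria.* The root is good. We show that the children of a good node $h$ are good.

Let $p_+$ and $p_-$ be the probabilities that the last two testers at $h$ decline to quit. Then $p_+p_-\ge1-\alpha\ge\frac12$. Let $y_+$ and $y_-$ be their expected payoffs once everyone has declined. At their own vertices, they expect at most $p_+p_-y_+$ and $p_-y_-$ respectively, and each can secure 0. Hence $y_+,y_-\ge-2\varepsilon$.

So, once everyone has declined, the failure probability is at most $4\varepsilon$. At either child it is at most $16\varepsilon=\alpha$. ∎

In part 2, the precision depends only on the verifier's space, and not on its running time.

### 5.3 Conclusion

The next lemma is the simulation of deterministic time by alternating space [5], with the constants made explicit.

**Lemma 15** (App. B.2). *Let $r\ge1$ be an integer, and let $L\subseteq\{0,1\}^*$ be decidable on one tape in time $O(2^{rN})$ on inputs of length $N$. There is a verifier with $k=2$ and $d=2r+4$, and a polynomial-time map from inputs to words of length $N+O(1)$, such that an input is in $L$ if and only if its word is safe.*

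**Theorem 16.** *There is a fixed six-player turn-based stopping game for which the NE problem is PSPACE-complete and the SPE problem is EXPTIME-complete. The same holds for the pure variants.*

*Proof.* Take a one-tape alternating polynomial-time machine, with binary branching, for a PSPACE-complete language. Its padded configurations form a verifier. An existential move gives a step $(w,w',w')$, and a universal move gives a step $(w,w_0,w_1)$. Accepting configurations loop, and rejecting ones have no step. For members, the initial word is safe. For non-members, the prover cannot guarantee $T$ steps, where $T$ is polynomial.

Take also the verifier of Lemma 15 for an EXPTIME-complete language, padded so that $r=1$ suffices. Form the disjoint union of the two verifiers, and build the game with $d=1$ and $k=|\Sigma|+1$. Lemmas 12 and 14 give both reductions. They produce pure equilibria for members, and exclude even randomised approximate equilibria for non-members. Theorem 5 gives the upper bounds. ∎

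**Theorem 17.** *There is an absolute constant $c>0$ such that, for every $n\ge6$, some fixed $n$-player turn-based stopping game has an SPE problem that no multitape Turing machine decides in time $(1/\varepsilon)^{cn}\mathrm{poly}(b)$. The same holds for the pure variant.*

*Proof.* By the time hierarchy theorem [10], some language $L_r$ is decidable in time $O(2^{rN/2})$ but not in time $O(2^{rN/3})$. It is then decidable on one tape in time $O(2^{rN})$.

Apply Lemma 15 and build the game. It has $10r+21$ players, and $B=16$. By Lemmas 12 and 14, the language $L_r$ reduces to its SPE problem, with $b=O(N)$ and $1/\varepsilon=O(N\,16^N)$. An algorithm running in time $(1/\varepsilon)^{r/13}\mathrm{poly}(b)$ would decide $L_r$ in time $2^{4rN/13}\mathrm{poly}(N)$. This is impossible, as $4/13<1/3$.

For $n\ge31$, take $r=\lfloor(n-21)/10\rfloor\ge n/40$, and add idle players with reward 0. For $6\le n\le30$, take $r=1$, read the six binary tracks as one track with $k=64$, and again add idle players. Then $1/\varepsilon=O(N2^{19N})$, and the exponent $1/58$ is impossible. So $c=1/2000$ works in all cases. ∎

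**Corollary 18.** *The NE problem for stopping games is decidable in time exponential in the size of the game and polynomial in $b$ if and only if P = PSPACE. The same holds for the pure variant.*

*Proof.* Such an algorithm runs in polynomial time on the fixed game of Theorem 16. Conversely, if P = PSPACE, write the horizon bound $\lceil Np_{\min}^{-N}\rceil$ in unary and apply Theorem 5(1). ∎

## 6 Discussion

For Nash equilibria in stopping games, the horizon separates the two bounds of [4]. The problem is PSPACE-complete when the horizon is polynomially bounded, even for one fixed game, and EXPTIME-complete in general. For subgame-perfect equilibria, incentives matter after arbitrarily unlikely histories, and one fixed stopping game already captures exponential time.

The unconditional bound of Theorem 17 concerns subgame-perfect equilibria only. A bound superpolynomial in $b$ for Nash equilibria in a fixed stopping game would separate P from PSPACE. For the non-stopping game $\mathcal U_1$, we prove a lower bound only.

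Our two-player game uses concurrency and randomisation, and we do not know whether a fixed *turn-based* game with two players can be PSPACE-hard. The constants $c$ and $C$ are far apart. Finally, our games rely on exact relations between rewards, and the cost of precision for generic rewards remains to be determined.

## A Appendix for Section 4

### A.1 Proof of Lemma 6

A *public-coin proof system* for a language is a Turing machine with nondeterministic moves and fair coin tosses. Its acceptance probability is maximised over all ways of resolving the nondeterminism as a function of the past. This maximum must be at least $2/3$ on members and at most $1/3$ on non-members. We use two theorems:

- every language in PSPACE has such a system running in polynomial time [12];
- every language in EXPTIME has such a system running in polynomial space and exponential time [8].

Fix a complete language for each class, with its proof system. Repeat the system sequentially, polynomially many times, and take the majority. Conditionally on the past, each repetition obeys the original bounds, so the error decreases exponentially in the number of repetitions.

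Simulate the result on one tape. The space remains polynomial, and the time bound $T$ grows by a polynomial factor. With enough repetitions, the error is thus at most $1/(144T)$.

Write configurations as words of a fixed, sufficient polynomial length, with an extra track holding a binary counter $t$. When $t>0$, a step decrements the counter and performs one move. A nondeterministic move has $w_0=w_1$, a coin toss has its two outcomes as $w_0$ and $w_1$, and a word with no legal move changes only its counter. When $t=0$, a word is accepting if it shows the accepting state, and then it loops. Otherwise it has no step.

These relations are regular. Start with the counter at $T$. The disjoint union of the two verifiers proves the lemma. ∎

### A.2 Proof of Lemma 7

The checker is stopping. Player 2 never receives more than $-\kappa$, and receives exactly that if he never vetoes. Player 1's rewards lie in $[0,\frac12]$. If he always vetoes, and chooses reward 0 for her after *end*, then $\mathrm{dev}_1=0$.

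*Equilibria.* Let $z\in K(\mathcal A)$ be witnessed by $u$. Player 1 spells $u$, followed by *end* if $u$ is finite. Player 2 does not veto, and after *end* he randomises so that she expects $B^{|u|}(z-\langle u\rangle)\in[0,\frac12]$. After any deviation he holds her to 0. This is an NE with payoffs $(z,-\kappa)$.

*The distance bound.* Let $K_s$ be the set $K(\mathcal A)$ with $s$ as initial state. Let $E\le\frac12$ be the least nonnegative number such that $\mathrm{dist}(\mathrm{dev}_1,K_s)\le\rho+E$ for all states $s$ and all profiles from $s$.

Consider a profile starting just after the choice of a digit $e$ in $s$, leading to $s'$. Let $\phi$ be its probability of an immediate veto, and let $x'$ and $\rho'$ be the values of $\mathrm{dev}_1$ and $\rho$ for its residual at $s'$. By Lemma 1,

$$\mathrm{dev}_1=(1-\phi)(e+x')/B,\qquad\rho=\phi+(1-\phi)\rho'/B.$$

Since $(e+K_{s'})/B\subseteq K_s$, we get

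$$\mathrm{dist}(\mathrm{dev}_1,K_s)\le\phi+(1-\phi)(\rho'+E)/B\le\rho+E/B.$$

The same bound holds after *end*, since then $K_s=[0,\frac12]$.

Now take a profile from $s$, with first-move probabilities $\alpha(a)$. The triangle inequality and (2) give

$$\mathrm{dist}(\mathrm{dev}_1,K_s)\le\sum_a\alpha(a)\big(\mathrm{dev}_1-Q_1(a)+\mathrm{dist}(Q_1(a),K_s)\big)\le\rho+E/B.$$

Hence $E\le E/B$, and $E=0$. ∎

### A.3 Proof of Lemma 9

Let $\tilde x=\langle\hat w\gamma\rangle$ be within $\eta$ of $x$. Recall that $\tilde x\le\zeta/18$.

*Indifference.* Every column is worth at most $-\ell$. By (4), we have $p_0,p_1\le\frac12$, and each of $\mathsf{stop},\mathsf{fmt}_0,\mathsf{fmt}_1,\mathsf{step}$ has probability at least $\ell>\tau$. By (2), every row $r$ with $p_r\ge\tau$ satisfies

$$x-\delta\le Q_1(r)\le x.\tag{6}$$

Comparing $\mathsf{fmt}_c$ with $\mathsf{stop}$ gives $|qf_c-q_c|\le\delta$. The row $\mathsf{guard}$ gives

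$$1-q\le x+q_0+q_1.\tag{7}$$

Since $f_c\le\frac12$, this yields $1-q\le x+q+2\delta$, and so $q\ge\frac13$.

*The checkers.* By Lemma 1, the residual in a checker entered through a row of probability at least $\tau$ has $\rho\le3\delta$. By Lemma 7, each $f_c$ is then within $3\delta$ of some $\tilde f_c=\langle\gamma^c\rangle$ with $\gamma^c\in\Gamma^\omega$. Thus

$$|q_c/q-\tilde f_c|\le6\delta.\tag{8}$$

Similarly, $z$ is within $3\delta$ of $K(\mathcal A_{\sf step})$. By (6), it is also within $3\delta$ of $(x+kq_0+k^2q_1)/q$.

Let $u=(\hat w\gamma,\gamma^0,\gamma^1)\in D^\omega$, so that $\langle u\rangle=\tilde x+k\tilde f_0+k^2\tilde f_1$. We have $6(1+k+k^2)\delta\le\eta$ and $|x/q-\tilde x|\le3\eta+\tilde x(1/q-1)$. Therefore

$$\mathrm{dist}(\langle u\rangle,K(\mathcal A_{\sf step}))\le\frac\nu6+\frac\zeta{18}\Big(\frac1q-1\Big).\tag{9}$$

We decode with the following consequence of Lemma 3. If this distance is less than $B^{-j}/2$, then the first $j$ digits of $u$ form a prefix or an extension of an accepted word. Here we use that every finite run of $\mathcal A_{\sf step}$ extends to an accepting one.

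*The leading zeros.* As $q\ge\frac13$, the bound (9) is at most $\nu/6+\zeta/9<\zeta/2$. So the decoding applies with $j=Z$. The first $Z$ digits of $u$ have first component $0^Z$. They contain no end marker, so they form a prefix of an accepted word, and must all be $(0,0,0)$.

Hence $\tilde f_c\le\zeta/18$. By (7) and (8),

$$1-q\le\zeta/6+\eta+12\delta\le\zeta/4.$$

It follows that $1/q-1\le\zeta\le\tau$, which completes claim 1.

*The step.* The bound (9) is now at most $\nu/6+\zeta^2/18<\nu/2$. So the decoding applies with $j=Z+S+1$. These digits have first component $0^Zw\#$. In an accepted word, $\#$ occurs exactly at the last position. The digits therefore form an accepted word $(\hat w,\hat w_0,\hat w_1)$, and $(w,w_0,w_1)$ is a step.

If $p_c\ge\tau$, comparing $\mathsf{next}_c$ with $\mathsf{stop}$ gives $\beta|qx_c-q_c|\le\delta$. By (8), we get $|x_c-\tilde f_c|\le9\delta/\beta\le\eta$. As $\gamma^c$ starts with $\hat w_c$, this proves claim 2.

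*Acceptance.* If $p_{\sf acc}\ge\tau$, then $g$ is within $3\delta$ of both $x/q$ and $K(\mathcal A_{\sf acc})$. So $\mathrm{dist}(\tilde x,K(\mathcal A_{\sf acc}))$ is at most the right side of (9), which is less than $\nu/2$. The same decoding shows that $\mathcal A_{\sf acc}$ accepts $\hat w$. This proves claim 3. ∎

## B Appendix for Section 5

### B.1 Proof of Lemma 13

*The thread of a good node almost spells a single word.* The thread is entered from its node with probability at least $\frac14$. Its residual is therefore an $a$-NE with veto probability at most $a$, where $a=4\alpha$. In this part of the proof, probabilities are measured from the start of the thread.

Suppose that, at some history, a chooser has digits $e<e'$ that are each reached and picked with probability greater than $8Ba$. After $e$, she expects at most $(e+\frac12)/B$. After $e'$, a veto has conditional probability less than $1/(8B)$, so she expects at least $e'/B-1/(4B)$. Moving the probability of $e$ to $e'$ gains her more than $8Ba/(4B)=2a$, a contradiction.

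Let $(u,u_0,u_1)$ be the infinite word obtained by always following a most likely digit, with no veto. It has a run in $\mathcal A$. At each choice along it, the other digits have total probability at most $(B/2)\cdot8Ba=4B^2a$.

So the probability of leaving this path within $m$ rounds, by a choice or by a veto, is at most $5B^2dma=B^{-m}$. The probability of reaching round $m+1$ is also at most $B^{-m}$. Hence the equalities (5) hold for the thread up to an error of $2B^{-m}$. We write $(u(h),u_0(h),u_1(h))$ for the word at the node $h$.

*The testers.* Let $h$ be a good node of type $(i,c)$. Fix a track $j$. For a node $g$, let $X(g)$ and $Y(g)$ be the expectations of $X_{j,1-i}$ from the start of its stage and of its thread, respectively.

By quitting at $h$, tester $(j,1-i,\pm)$ secures at least $-\alpha$. Her payoff is thus at least $-2\alpha$. It is also at most $\pm X(h)$. So $|X(h)|\le2\alpha$, and the same holds at every good node of the same parity. Moreover, every good node $g$ satisfies

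$$\big|X(g)-\tfrac12Y(g)-\tfrac14(X(g0)+X(g1))\big|\le\alpha.\tag{10}$$

*Consecutive words agree.* Let $|h|\le T$. Apply (10) at $h$, $h0$ and $h1$, and the bound $2\alpha$ at $h$ and its four grandchildren. This gives

$$|4Y(h)+Y(h0)+Y(h1)|\le32\alpha\le B^{-m}.$$

By (5), the numbers $\langle u_0(h)^j\rangle+k\langle u_1(h)^j\rangle$ and $\langle u(h0)^j\rangle+k\langle u(h1)^j\rangle$ differ by at most $13B^{-m}$. This is less than $B^{-(S+1)}/2$. By Lemma 3, applied to each track, $u_0(h)$ and $u_1(h)$ agree with $u(h0)$ and $u(h1)$ respectively on their first $S+1$ letters.

At the root, apply (10) to $X_{j,0}$ instead. Its expectation is within $\alpha$ of $\langle w^j\rangle/2$ at the root, and within $2\alpha$ of 0 at both children. So the root's word $u$ satisfies $|\langle u^j\rangle-\langle w^j\rangle|\le6\alpha+2B^{-m}$ for all $j$. By Lemma 3, it starts with $w0$.

*The prover.* Suppose that $u(h)$ starts with $w(h)0$, where $w(h)\in\Sigma^S$. By the definition of $\mathcal A$, the word at $h$ then starts with a step from $w(h)$, followed by a zero letter. By the agreement just proved, $u(h0)$ and $u(h1)$ start with the two successors, each followed by 0. Induction on $|h|$ gives the required strategy. ∎

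### B.2 Proof of Lemma 15

We may assume that the machine finishes with its head on the first cell, in a fixed accepting or rejecting condition, and then idles. The *content* of a cell is its symbol, together with the control state if the head is there.

A word of length $S=N+O(1)$ represents the claim that cell $p$ has content $s$ at time $t$. It uses $r$ binary tracks for each of $t$ and $p$, and two tracks for the input and its end. One track holds $s$ and other bounded control data in its first $O(1)$ positions. A last track is constantly 1, so that no letter is zero. The initial claim is that the first cell shows acceptance at time $2^{r(S-1)}$, where $S$ is large enough for this to exceed the running time.

If $t>0$, the prover names contents for the cells $p-1$, $p$ and $p+1$ at time $t-1$ that yield $s$. Two coins then select one of these three claims. The left end marker is checked directly.

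If $t=0$, the verifier decrements $p$ while shifting the input to the left, and compares $s$ with the initial content of that cell. It loops forever if they agree, and has no step otherwise.

Increments, decrements, zero tests, shifts by one place and changes to a bounded prefix are all regular relations on words of equal length. From a true claim, the prover continues forever by naming true contents. From a false claim, every permitted triple contains a false claim, so some sequence of coins leads to a word with no step. ∎
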